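\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\LIF}{\operatorname{LIF}}
\newcommand{\sel}{\operatorname{sel}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sk}{\mathbb{S}_k}

\title{Spike Timing in the Alexiewicz Topology:\\
Sharp Bounds for Randomized Quantizers and $L^p$ Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An arbitrarily small perturbation can move every spike of a leaky integrate-and-fire (LIF) neuron. The Alexiewicz norm tolerates this, while the usual spike train distances do not. We ask whether another neuron or another distance can resolve the conflict, and answer both questions in the worst case, up to constant factors. Let $\tau$ be the number of clock ticks per membrane time constant, capped by the time horizon.
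First, consider all randomized encoders that meet the error bound and the spike budget of LIF up to a fixed factor $K\geq6$ and may look $\ell$ ticks ahead. With a common random seed, input noise of Alexiewicz norm $\varepsilon$ changes at most an expected fraction $R\varepsilon$ of the spike budget, and the best possible $R$ has order $2^{\log^*\tau}+\ln(1+\tau/(\ell+1))$. For $\ell=0$ this order is attained by an integrate-and-fire neuron with escape noise and a periodic reset.
Second, for $1\leq p<\infty$, the signed trains with at most $k$ spikes on at least $k$ ticks embed into $L^p$ with optimal distortion of order $\min\{k,(k\,2^{q\log^*\tau})^{1/(q+1)}\}$, where $q=\max\{p,2\}$. Every $L^p$ distance that tolerates arbitrarily small threshold deviations confuses some trains whose Alexiewicz distance is of this order.
\end{abstract}

\section{Introduction}

Spiking neural networks (SNNs) represent a signal by the times of discrete events. How far these times can be trusted is an old question of neuroscience~\cite{MS95}. It returns in neuromorphic computing whenever a loss function, a kernel or a subsequent layer compares spike times.

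Moser and Lunglmayr~\cite{ML23} approach this question by two postulates. In short, a distance between spike trains should be insensitive to small noise and delays, and to small deviations of the neuron's parameters. They arrive at the leaky Alexiewicz norm, in which the leaky integrate-and-fire (LIF) neuron is a quantizer; see also~\cite{ML23q}. Their error bounds keep a term of the order of the threshold, however small the perturbation is, and they leave the individual spike times uncontrolled. Their underlying thesis is that event-based signal processing has to give up Hilbert space geometry.

Earlier work supports this thesis for particular neurons and distances. The distances of van Rossum~\cite{vR01} and Victor and Purpura~\cite{VP96} are unstable under level-crossing sampling~\cite{MN14}, and Weyl's discrepancy norm is singled out if threshold-based sampling is to be a quasi isometry~\cite{Mo17}. This leaves two ways out. One could design a different quantizer whose spikes stay in place. Or one could keep LIF and look for a nonlinear feature map into Hilbert space that ignores the displacements and retains as much else as possible.

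We determine the limits of both approaches. Theorem~\ref{th:quantizer} gives the optimal order of the timing sensitivity among all randomized quantizers with bounded error and linear spike budget, for every leak and every look-ahead. For causal quantizers it is logarithmic in the number $\tau$ of ticks per time constant, and Theorem~\ref{th:neuron} provides a simple neuron that attains it. Unlimited look-ahead lowers it to $2^{\log^*\tau}$, and no further. Theorem~\ref{th:distance} gives the best resolution of an $L^q$-valued feature map, $2\leq q<\infty$, on trains with at most $k$ spikes and at least $k$ ticks. The same quantity $2^{\log^*\tau}$ governs it.

Our approach draws on two other fields. For zero leak, binary spike trains with the discrepancy norm are Kalton's interlacing graphs~\cite{Ka07,LPP}. Kalton showed that, on an infinite ground set, Lipschitz maps from these graphs to a reflexive space collapse some pair of maximal distance. For $L^p$ targets we obtain a sharp finite version. Furthermore, choosing a spike time resembles the interior point problem of differential privacy. The recursion over tree levels and the use of random paths in a tree come from that literature~\cite{BNSV,KLMNS,ILPS}. So do noisy thresholds~\cite{DR14}, and a logarithmic lower bound is known for private online threshold queries~\cite{CLNSS}. Privacy concerns the change of one data point, whereas a small Alexiewicz perturbation can move all of them. The answers differ: privacy costs a power of $\log^*$~\cite{KLMNS}, while here the exponential $2^{\log^*}$ is necessary.

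Section~\ref{s:prelim} fixes notation. Section~\ref{s:neuron} treats quantizers and Section~\ref{s:distance} treats distances. Section~\ref{s:eval} compares the optimal constructions with standard ones. Technical lemmas are proved in the appendices.

\section{Preliminaries}\label{s:prelim}

Time consists of the ticks $1,\dots,T$ of a clock with step $\Delta t$. The leak $\alpha\in[0,\infty)$ enters through $\beta:=e^{-\alpha\Delta t}\in(0,1]$. An input is a vector $\eta\in\mathbb{R}^T$, and its \emph{mass} is $\|\eta\|_1=\sum_t|\eta_t|$. A spike train is a vector $x\in\mathbb{Z}^T$, where an amplitude $x_t$ counts as $|x_t|$ spikes. We write $\Sk$ for the set of spike trains of mass at most $k$. The leaky Alexiewicz norm is
\[
\|\eta\|_A:=\max_t|U_\eta(t)|,\qquad U_\eta(t):=\sum_{s\leq t}\beta^{t-s}\eta_s .
\]
Distinct elements of $\Sk$ have a distance between $1$ and $2k$.

The LIF neuron with threshold $\vartheta$ and \emph{reset-to-mod} starts from $u_0=0$ and computes
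\[
v_t=\beta u_{t-1}+\eta_t,\qquad x_t=[v_t/\vartheta],\qquad u_t=v_t-\vartheta x_t,
\]
where $[\cdot]$ rounds towards zero. We put $\LIF_\vartheta(\eta):=x$, so the output is counted in units of the threshold. Since $u=U_{\eta-\vartheta x}$ and $|v_t|=\vartheta|x_t|+|u_t|$, we have the quantization bound of~\cite{ML23,ML23q} and a spike budget:
\begin{equation}\label{eq:quant}
\|\vartheta\LIF_\vartheta(\eta)-\eta\|_A<\vartheta,\qquad
\vartheta\|\LIF_\vartheta(\eta)\|_1\leq\|\eta\|_1 .
\end{equation}

Let $\tow(0):=1$, $\tow(j+1):=2^{\tow(j)}$ and $\log^*x:=\min\{j:\tow(j)\geq x\}$. Throughout,
\[
\tau:=\min\Big\{T,\frac1{1-\beta}\Big\},\qquad w:=\lceil\tau\rceil,\qquad\lambda:=2^{\log^*\tau}.
\]
We write $\clip(x):=\min\{1,\max\{0,x\}\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on their subscripts.

The leak can be traded for a partition of time. Divide the ticks into consecutive \emph{windows} of $w$ ticks. The last window is filled up with zero input, and any output after $T$ is discarded. In a given window, the \emph{walk} of $\eta$ is the function $f:\{0,\dots,w\}\to\mathbb{R}$ for which $f(t)$ is the sum of the first $t$ amplitudes. Let $\|\eta\|_W$ be the maximum of $|f(t)|$ over all windows and all $t$. For the proof of the following lemma see Appendix~\ref{a:window}.

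\begin{lemma}[Windows]\label{l:window}
The sum of $\eta$ over any interval of at most $w$ ticks has absolute value at most $3\|\eta\|_A$. Moreover, $\frac13\|\eta\|_W\leq\|\eta\|_A\leq6\|\eta\|_W$.
\end{lemma}

\section{Which Neuron Keeps Its Spikes in Place?}\label{s:neuron}

We retain nothing of the LIF model but the two properties~\eqref{eq:quant}.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
A \emph{$K$-quantizer} is a random map $Q=Q_\omega:\mathbb{R}^T\to\mathbb{Z}^T$ such that, for all seeds $\omega$ and inputs $\eta$,
\[
\|Q(\eta)-\eta\|_A\leq K,\qquad\|Q(\eta)\|_1\leq K\|\eta\|_1 .
\]
It has \emph{look-ahead} $\ell$ if $Q(\eta)_t$ is determined by $\omega$ and the $\eta_s$ with $s\leq t+\ell$. Its \emph{sensitivity} is the least $R\in[0,\infty]$ such that, for all $\eta\neq\eta'$,
\[
\E\|Q(\eta)-Q(\eta')\|_1\leq R\,\|\eta-\eta'\|_A\,\big(\|\eta\|_1+\|\eta'\|_1\big).
\]}}
\end{center}

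The left-hand side counts every spike that is added, deleted or moved, even by one tick. Up to a constant, $R\|\eta-\eta'\|_A$ thus bounds the affected fraction of the spike budget. Both runs use the same seed, as they would with a pseudorandom generator. Randomness is needed, since a deterministic quantizer with finite $R$ would be continuous and integer valued, hence constant. Look-ahead $0$ means causality.

\begin{theorem}[Optimal Timing Sensitivity]\label{th:quantizer}
Let $K\geq6$. For all $T\geq1$, $\beta\in(0,1]$ and $\ell\in\mathbb{N}_0$, the infimum $R^*$ of the sensitivities of the $K$-quantizers with look-ahead $\ell$ satisfies
\[
R^*\asymp_K 2^{\log^*\tau}+\ln\Big(1+\frac{\tau}{\ell+1}\Big).
\]
In particular, $R^*\asymp_K\ln(1+\tau)$ for $\ell=0$, and $R^*\asymp_K2^{\log^*\tau}$ for $\ell\geq\tau$. The lower bound uses only nonnegative inputs of mass at most $4K$.
\end{theorem}

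The proof occupies the next three subsections.

\subsection{Selecting a Single Spike Time}

A \emph{profile} on $n$ points is a nondecreasing function $G:\{0,\dots,n\}\to[0,1]$ with $G(0)=0$ and $G(n)=1$. It describes the arrival of one unit of charge. A point $t\geq1$ is \emph{interior} if $G(t)>0$ and $G(t-1)<1$.

A \emph{selector} is a random map $\sel$ that assigns an interior point to every profile. It has sensitivity at most $\Lambda$ if $\Prob(\sel G\neq\sel G')\leq\Lambda\|G-G'\|_\infty$ for all $G,G'$. It has look-ahead $\ell$ if the seed and the values $G(s)$, $s\leq t+\ell$, determine whether $\sel G=t$. The next two lemmas are proved in Appendices~\ref{a:selector} and~\ref{a:causal}.

\begin{lemma}[Stable Selectors]\label{l:selector}
Let $n\geq1$ and $\ell\geq0$.
\begin{itemize}
\item[(a)] There is a selector on $n$ points with the following property. For every $G$ and $\varepsilon>0$, outside an event of probability at most $C2^{\log^*n}\varepsilon$, it is constant on $\{G':\|G'-G\|_\infty\leq\varepsilon\}$. Here $C$ is an absolute constant.
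\item[(b)] There is a selector on $n$ points with look-ahead $\ell$ and sensitivity $\lesssim2^{\log^*n}+\ln(1+n/(\ell+1))$.
\end{itemize}
\end{lemma}

\begin{lemma}[Price of Causality]\label{l:causal}
For all sufficiently large $n$, every selector on $2^n$ points with look-ahead $0$ has sensitivity at least $\lfloor n/4\rfloor/6$.
\end{lemma}

Walks of signed inputs are not monotone, so we extract profiles from them. For $\varphi:\{0,\dots,w\}\to\mathbb{R}$ and $0\leq s\leq w$ define a profile on $w+1$ points by
\[
G_{\varphi,s}(t):=
\begin{cases}
0,&t\leq s,\\
\clip\big(\max_{s<u\leq t}\varphi(u)\big),&s<t\leq w,\\
1,&t=w+1,
\end{cases}
\qquad\text{and put}\qquad\pi(\varphi,s):=\sel G_{\varphi,s}.
\]
Call $s$ an \emph{anchor} if $\varphi(s)\leq-1$. Anchors that have the same first subsequent time with $\varphi>0$ form a \emph{class}. The definitions give the following facts.
\begin{itemize}
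\item[(P1)] If $s$ is an anchor, then $\pi(\varphi,s)>s$, and $\varphi<1$ on $[s,\pi(\varphi,s)-1]$.
\item[(P2)] All anchors of a class have the same profile. An anchor after which $\varphi$ is never positive has $\pi(\varphi,s)=w+1$. Different classes give upcrossings of $[-1,0]$ by $\varphi$ on disjoint time intervals.
\item[(P3)] $\|G_{\varphi,s}-G_{\varphi',s}\|_\infty\leq\|\varphi-\varphi'\|_\infty$.
\end{itemize}

\subsection{From Selectors to Quantizers}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:quantizer}]
Take the selector of Lemma~\ref{l:selector}(b) on $w+1$ points, with sensitivity $\Lambda$. Independently, let $\theta^+$ be uniform on $[-3,-1]$, and put $\theta^-:=-4-\theta^+$. Each window is encoded separately. Let $f$ be its walk, and for $a\in\mathbb{Z}$ put
\[
\varphi_a^+:=6(f-a)-5,\qquad\varphi_a^-:=6(a+1-f)-5=-4-\varphi_a^+ .
\]
Level $a$ has a \emph{$\pm$-event} at $t\leq w$ if
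\begin{equation}\label{eq:event}
t=\pi(\varphi_a^\pm,s)\quad\text{for some $s$ with}\quad
\varphi_a^\pm(s)\leq\theta^\pm<\varphi_a^\pm(t).
\end{equation}
A $+$-event needs $\varphi_a^+(t)>\theta^+$ and a $-$-event needs $\varphi_a^+(t)<\theta^+$, so they never coincide. A binary relay $b_a$ starts at $1$ if $a<0$ and at $0$ otherwise. It is set to $1$ by $+$-events and to $0$ by $-$-events. The output is the train with walk $N(t):=\sum_a(b_a(t)-b_a(0))$. It has look-ahead $\ell$.

\emph{Budget.} Each class of $\varphi_a^\pm$ produces at most one event. By (P2) it uses a crossing by $f$ of the band $[a+\frac23,a+\frac56]$ or $[a+\frac16,a+\frac13]$, respectively. These bands are disjoint. Hence the total number of classes, and so of spikes, is at most $6$ times the input mass in the window.

\emph{Accuracy.} Suppose $f(t)\geq a+1$, that is, $\varphi_a^+(t)\geq1$. If $\varphi_a^+>\theta^+$ on $[0,t]$, then $a<0$ and no $-$-event has occurred. Otherwise let $s<t$ be the last time with $\varphi_a^+(s)\leq\theta^+$. By (P1), $\pi(\varphi_a^+,s)\in(s,t]$. This is a $+$-event, and $(s,t]$ contains no $-$-event. In both cases $b_a(t)=1$. Symmetrically, $f(t)\leq a$ implies $b_a(t)=0$. Thus $|N-f|<1$, and Lemma~\ref{l:window} shows that we have a $6$-quantizer.

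\emph{Sensitivity.} Let $f'$ be the walk of a second input, let $\varepsilon:=\|f-f'\|_\infty$, and let $\mu$ be the sum of the two masses in the window. Fix a class of $\varphi=\varphi_a^\pm$. Let $s$ minimize $\varphi$ in this class, and put $t:=\pi(\varphi,s)$. If the class produces an event, then this $s$ satisfies~\eqref{eq:event}. The same event occurs for $f'$, unless the selected time changes or $\theta^\pm$ lies within $6\varepsilon$ of $\varphi(s)$ or $\varphi(t)$. Since $t$ is independent of $\theta^\pm$, (P3) bounds the probability of losing the event by $(6\Lambda+12)\varepsilon$.

The same holds with $f$ and $f'$ exchanged. So the symmetric difference of the two event sets has expected size at most $6\mu(6\Lambda+12)\varepsilon$. Deleting or inserting one event changes a relay by a signed indicator function of an interval, and hence changes the output by at most $2$ in $\|\cdot\|_1$. Now sum over the windows and use $\varepsilon\leq3\|\eta-\eta'\|_A$. We get $R\leq216(\Lambda+2)$, which has the stated order.
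\end{proof}

\subsection{A Collapse Phenomenon}

The lower bounds for unlimited look-ahead and for distances have a common source. Let $P(n,m)$ be the set of nonnegative spike trains of mass $m$ on $n$ ticks. Two elements of $P(n,m)^d$ are \emph{neighbors} if, in every component, all their partial sums differ by at most $1$. Write $x\prec y$ if all spikes of $x$ come strictly before all spikes of $y$. A \emph{chain} of length $b$ consists of $b$ elements of $P(n,m)^d$ that agree in all components but one, in which they satisfy $x_1\prec\dots\prec x_b$. The \emph{spread} of points $z_1,\dots,z_b$ in a space $L^q$ is
\[
\inf_{z\in L^q}\Big(\frac1b\sum_{i=1}^b\|z_i-z\|^q\Big)^{1/q}.
\]

\begin{lemma}[Collapse]\label{l:collapse}
Let $2\leq q<\infty$, and let $L\geq0$ and $d,m\geq1$ be integers. Put $(n,b):=(2,2)$ if $L=0$, and $(n,b):=(\tow(L+3),4^L)$ otherwise. Suppose that $\Phi:P(n,2^Lm)^d\to L^q$ maps neighbors to points at distance at most $1$. Then the image of some chain of length $b$ has spread $\lesssim_q1+m\,d^{-1/q}$.
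\end{lemma}

So each further exponential in the number of ticks doubles the size of a burst that can be moved almost unnoticed. The essential point is that the constant does not depend on $L$. For the proof see Appendix~\ref{a:collapse}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:quantizer}]
Let $Q$ have finite sensitivity $R$, and put $M:=4K$. The budget gives $Q(0)=0$. Lemma~\ref{l:window}, applied to $\eta-Q(\eta)$, shows:
\begin{equation}\label{eq:fire}
\text{if $\eta$ has sum $M$ on an interval of at most $w$ ticks, then $Q(\eta)$ has a spike there.}
\end{equation}
Comparing $0$ with a single impulse of amplitude $M$ gives $R\geq M^{-2}$. Hence each of the two terms needs to be treated only when it is large.

\emph{The logarithmic term.} Let $n:=\lfloor\log_2(\tau/(\ell+1))\rfloor$. For a profile $G$ on $2^n$ points, let $\eta_G$ have amplitude $M(G(j)-G(j-1))$ at tick $j(\ell+1)$ and vanish elsewhere. Divide time into blocks of $\ell+1$ ticks, and let $\sel G$ be the first block in which $Q(\eta_G)$ has a spike.

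The output in the first $j$ blocks depends only on the seed and on $G(0),\dots,G(j)$. Together with $Q(0)=0$ and~\eqref{eq:fire}, this shows that $\sel$ is a selector with look-ahead $0$. As $\|\eta_G-\eta_{G'}\|_A\leq6M\|G-G'\|_\infty$, its sensitivity is at most $12M^2R$. Lemma~\ref{l:causal} gives $R\gtrsim_Kn$.

\emph{The term $\lambda$.} Let $L:=\log^*\tau-4$, so that $n:=\tow(L+3)<\tau$. We may assume $b:=4^L\geq2KM$. For $x\in P(n,2^L)$ let $\Phi(x)\in L^2$ be the indicator function of
\[
\{(\omega,t):Q_\omega(2^{-L}Mx)_t\neq0\},
\]
with counting measure in $t$. For neighbors $x,y$ we have $\|\Phi(x)-\Phi(y)\|^2\leq12M^2R\,2^{-L}$.

Consider a chain $x_1\prec\dots\prec x_b$ and fix a seed. By~\eqref{eq:fire} there are distinct ticks $t_1,\dots,t_b$ such that the $i$th output has a spike at $t_i$. By the budget, each output has spikes at no more than $KM$ of these ticks. Therefore
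\[
\frac1{b^2}\sum_{i,j}\|\Phi(x_i)-\Phi(x_j)\|^2\geq1-\frac{KM}b\geq\frac12 .
\]
The left-hand side is twice the squared spread. Lemma~\ref{l:collapse} with $q=2$ and $d=m=1$, applied to the rescaled map, yields $1\lesssim M^2R\,2^{-L}$.
\end{proof}

\subsection{Escape Noise Attains the Causal Bound}

In the causal case the optimal order is reached by a familiar mechanism, a firing probability that grows exponentially with the potential. It is known as escape noise~\cite{PG00}. Let $\theta_1,\theta_2,\dots$ be independent thresholds in $[\frac23,1]$ with distribution function
\[
h(v):=\frac{(w+1)^{3v-2}-1}{w},\qquad\tfrac23\leq v\leq1,
\]
and $h=0$ below, $h=1$ above this interval. Instead of leaking, the neuron clears its potential $u$ at the start of each window. At tick $t$ it adds $\eta_t$ to $u$. Then, as long as $|u|\geq\theta_t$, it emits a unit spike with the sign of $u$ and subtracts it from $u$.

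\begin{theorem}[Escape Noise Neuron]\label{th:neuron}
This neuron is a causal $6$-quantizer with sensitivity at most $108\ln(w+1)$.
\end{theorem}

\begin{proof}
After every tick $|u|<1$, so the accuracy follows from Lemma~\ref{l:window}. Every spike lowers $|u|$ by at least $\frac13$. So in each window the output mass is at most $3$ times the input mass.

Consider two inputs in one window, with walks $f,f'$, total mass $\mu$ and $\varepsilon:=\|f-f'\|_\infty$. Put $c:=3\ln(w+1)$. We claim that the expected $\|\cdot\|_1$-distance of the outputs is at most $12c\varepsilon\mu$. For $\varepsilon\geq\frac13$ this follows from the budget, and for $\mu<\frac23$ there are no spikes. So assume $\varepsilon<\frac13$ and $\mu\geq\frac23$.

Let $b_a(t)$ be the indicator that the output walk exceeds $a\in\mathbb{Z}$. It switches from $0$ to $1$ exactly when $f(t)-a\geq\theta_t$, and from $1$ to $0$ exactly when $a+1-f(t)\geq\theta_t$. Since $\varepsilon<\frac13$, the relays $b_a$ and $b_a'$ of the two runs never switch in opposite directions at the same tick. The distance of the outputs is therefore at most twice the number of pairs $(a,t)$ at which $b_a$ and $b_a'$ pass from agreement to disagreement.

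Given the past and agreement at $t-1$, such a passage has probability $|h(v)-h(v')|$, where $v,v'$ are the two quantities compared with $\theta_t$. Since $h'=c(h+1/w)$ on $(\frac23,1)$,
\[
|h(v)-h(v')|\leq c\varepsilon\big(\max\{h(v),h(v')\}+1/w\big).
\]
The maximum is the conditional probability that at least one of the two relays switches. These terms have expected sum at most $3\mu$. At each tick, $h(v)\neq h(v')$ holds for at most two levels $a$, one for each direction. So the terms $1/w$ contribute at most $2\leq3\mu$. This proves the claim. Summing over the windows with $\varepsilon\leq3\|\eta-\eta'\|_A$ completes the proof.
\end{proof}

Distinct spike trains have $\|\cdot\|_1$-distance at least $1$. Markov's inequality thus gives an error propagation bound that vanishes with the perturbation. Unlike the bounds of~\cite{ML23}, it depends on the input mass, but not on the network.

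\begin{corollary}[Error Propagation]
Let the output of the escape noise neuron be processed by any deterministic map, for instance a recurrent SNN. With a common seed, the results for $\eta$ and $\eta+\nu$ differ with probability at most
$108\ln(w+1)\,\|\nu\|_A\,(\|\eta\|_1+\|\eta+\nu\|_1)$.
\end{corollary}

\section{Which $L^p$ Distances Tolerate the LIF Neuron?}\label{s:distance}

Now we keep the neuron and vary the distance. We use only a weak form of the second postulate of~\cite{ML23}, with the tolerated error normalized to $1$.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
A pseudometric $\rho$ on $\Sk$ is \emph{stable} if there is an $\varepsilon_0>0$ such that $\rho(\LIF_1(\eta),\LIF_{1+\varepsilon}(\eta))\leq1$ for all $0<\varepsilon<\varepsilon_0$ and all $\eta\geq0$ for which both outputs lie in $\Sk$.}}
\end{center}

By~\eqref{eq:quant} the two outputs have Alexiewicz distance less than $2+\varepsilon+\varepsilon k$. So every $\rho$ with $\rho(x,y)\leq\frac13\|x-y\|_A$ is stable. The next lemma is a partial converse.

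\begin{lemma}[Interlacing]\label{l:interlace}
Let $\rho$ be stable, and let $x,y\in\Sk$ be nonnegative. If all partial sums of $x-y$ lie in $\{0,1\}$, then $\rho(x,y)\leq1$. If they lie in $\{-1,0,1\}$, then $\rho(x,y)\leq2$.
\end{lemma}

\begin{proof}
In the first case, induction shows that $U_{x-y}(t)$ lies in $(0,1]$ when the partial sum is $1$, and in $(-1,0]$ when it is $0$. Define $\eta$ by
\[
U_\eta:=\max\{U_x,(1+\varepsilon)U_y\}.
\]
Then $U_\eta(t)\geq\beta U_\eta(t-1)$, so $\eta\geq0$. For all small $\varepsilon$ we have $U_\eta-U_x\in[0,1)$ and $U_\eta-(1+\varepsilon)U_y\in[0,1+\varepsilon)$ at every tick. By induction these are the potentials of the two neurons, and $\LIF_1(\eta)=x$, $\LIF_{1+\varepsilon}(\eta)=y$. In the second case, compare $x$ and $y$ with the train whose partial sums are the pointwise maxima of theirs.
\end{proof}

Every distance induced by a positive definite kernel, or by the Euclidean norm of learned features, has the form $\|\Phi(x)-\Phi(y)\|$ with $\Phi:\Sk\to L^2$. We make no assumption on the dimension or the structure of $\Phi$.

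\begin{theorem}[Resolution of Stable Distances]\label{th:distance}
Let $2\leq q<\infty$, $T\geq k\geq1$ and $\beta\in(0,1]$. Put
\[
\sigma(r):=1+\frac{r^{1+1/q}}{\lambda\,k^{1/q}}.
\]
\begin{itemize}
\item[(a)] Let $1\leq r\leq k/4$, and let $\Phi:\Sk\to L^q$ induce a stable distance. Then there are nonnegative $x,y\in\Sk$ with $\|x-y\|_A\geq r$ and $\|\Phi(x)-\Phi(y)\|\lesssim_q\sigma(r)$.
\item[(b)] For every $r\geq1$ there is a $1$-Lipschitz map $\Phi_r:(\Sk,\|\cdot\|_A)\to L^q$ such that $\|\Phi_r(x)-\Phi_r(y)\|\gtrsim\sigma(r)$ whenever $\|x-y\|_A\geq r$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) If $k\geq8$, we may assume $r\geq k^{1/(q+1)}$, because this value is at most $k/4$ and $\sigma\leq2$ up to it. Let $L$ be the largest positive integer with
\[
2^L\leq r\quad\text{and}\quad\tow(L+3)\leq\tau^{1/(q+1)},
\]
and let $L:=0$ if there is none, as happens for $k<8$. Then $2^L\gtrsim_q\min\{r,\lambda\}$. Put
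\[
m:=\lceil3r/2^L\rceil,\qquad M:=2^Lm\in[3r,4r],\qquad
d:=\lfloor k/M\rfloor\in\Big[\frac k{8r},\frac k{3r}\Big],
\]
and take $n$ from Lemma~\ref{l:collapse}. We have $dn\leq T$. Indeed, $2d\leq k$ for $L=0$, and otherwise $dn\leq k^{q/(q+1)}\tau^{1/(q+1)}$.

Concatenation thus identifies $P(n,M)^d$ with a subset of $\Sk$. By Lemma~\ref{l:interlace}, Lemma~\ref{l:collapse} applies to $\Phi/2$. Among two or more points with spread $s$, some two are at distance at most $4s$. So a chain contains a pair $x,y$ with
\[
\|\Phi(x)-\Phi(y)\|\lesssim_q1+m\,d^{-1/q}
\lesssim_q1+(1+r/\lambda)(r/k)^{1/q}\lesssim\sigma(r).
\]
The difference $x-y$ has sum $\pm M$ on an interval of at most $n-1\leq w$ ticks. Lemma~\ref{l:window} gives $\|x-y\|_A\geq M/3\geq r$.

(b) The \emph{discrete map} sends each $x$ to its own unit vector in $\ell^q$, multiplied by $2^{-1/q}$. It is $1$-Lipschitz and separates all pairs by $1$. It remains to attain the second term of $\sigma$.

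Put $h:=r/42$. Use the selector of Lemma~\ref{l:selector}(a) on $w+1$ points, and choose $\varepsilon\asymp1/\lambda$ with $\varepsilon\leq1$ so that the exceptional probability is at most $\frac14$. In this proof walks are read backwards, so that every walk $f$ ends with $f(w)=0$.

A train $x$ carries the \emph{label} $(i,\pm,a,t)$, where $a\in\mathbb{Z}$ and $t\leq w$, if $t=\pi(\varphi,s)$ for some anchor $s$ of $\varphi=\pm f/h-a$. Here $f$ is the walk of $x$ in window $i$. By (P2), $x$ carries at most $k/h$ labels. As in Rao's embedding~\cite{Rao}, we use distances to complements as coordinates. For every seed $\omega$ and label $e$ put
\[
\Psi(x)(\omega,e):=\min\Big\{\frac{\varepsilon h}3,\ \inf\{\|x-x'\|_A:x'\in\Sk\text{ does not carry }e\}\Big\}.
\]
Each coordinate is $1$-Lipschitz and vanishes unless $x$ carries $e$. So $\Psi$ is $(2k/h)^{1/q}$-Lipschitz into $L^q$, with counting measure on the labels.

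Let $\|x-y\|_A\geq r$. By Lemma~\ref{l:window}, in some window $i$ the walks $f$ of $x$ and $g$ of $y$ satisfy $|f(s)-g(s)|\geq7h$ at some $s$. Exchanging the trains and the signs if necessary, we may assume $f(s)\geq\frac72h$ and $g(s)\leq f(s)-7h$. Let $c:=\lfloor f(s)/h\rfloor-3\geq0$, and put
\[
\varphi^-:=c+1-f/h,\qquad\varphi^+:=g/h-c+1,\qquad t^\pm:=\pi(\varphi^\pm,s).
\]
We have $\varphi^\pm(s)\leq-2$. By (P1),
\[
f>ch\ \text{ on }[s,t^--1],\qquad g<ch\ \text{ on }[s,t^+-1].
\]
In particular $t^-\leq w$, since $f(w)=0$. There are two cases.
\begin{itemize}
\item If $t^+\leq t^-$, then $y$ carries $(i,+,c-1,t^+)$. The train $x$ does not, since by (P1) this would require $f(t^+-1)<ch$.
\item If $t^-<t^+$, then $x$ carries $(i,-,-c-1,t^-)$. The train $y$ does not, since this would require $g(t^--1)>ch$.
\end{itemize}
With probability at least $\frac12$ the selector is constant on the $\varepsilon$-balls around both profiles. A perturbation of Alexiewicz norm at most $\varepsilon h/3$ changes $\varphi^\pm$ by at most $\varepsilon$. It leaves $s$ an anchor and, by (P3), then preserves the label just found. The corresponding coordinate is $\varepsilon h/3$ for one train and $0$ for the other. Hence $\|\Psi(x)-\Psi(y)\|\geq2^{-1/q}\varepsilon h/3$. Dividing $\Psi$ by $(2k/h)^{1/q}$ proves the claim.
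\end{proof}

The \emph{$L^p$-distortion} of $\Sk$ is the infimum of all $D$ for which some $\Phi:\Sk\to L^p$ satisfies
$\|x-y\|_A/D\leq\|\Phi(x)-\Phi(y)\|\leq\|x-y\|_A$ for all $x,y$.

\begin{corollary}[Distortion]\label{c:distortion}
Let $1\leq p<\infty$, $q:=\max\{p,2\}$, $T\geq k\geq1$ and $\beta\in(0,1]$. Up to factors depending only on $p$, the $L^p$-distortion of $\Sk$ equals
\[
D:=\min\big\{k,\ (k\lambda^q)^{1/(q+1)}\big\}.
\]
For Hilbert space, $D=\min\{k,\ k^{1/3}\,2^{\frac23\log^*\tau}\}$. Moreover, every stable $L^p$ distance is $\lesssim_p1$ on some pair at Alexiewicz distance at least $D/4$.
\end{corollary}

\begin{proof}
For the last assertion apply Theorem~\ref{th:distance}(a) with $r=D/4$, where $\sigma(r)\leq2$. If $D<4$, apply Lemma~\ref{l:interlace} to one spike and the empty train instead. For $p<2$ use that the $(p/2)$th power of an $L^p$ distance is a Hilbert space distance~\cite{Sch38}; it is again stable. The lower bound on the distortion follows, since one third of a $1$-Lipschitz map induces a stable distance.

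If $D=k$, the discrete map has distortion at most $2k$. Otherwise take the $\ell^q$-sum of the discrete map and the maps $2^{-i/q}\Phi_{2^iD}$ for $i\geq0$ with $2^iD\leq2k$. It is $3^{1/q}$-Lipschitz. It separates all pairs by at least $1$, and pairs at distance in $[2^iD,2^{i+1}D)$ by $\gtrsim2^i$. For $p<2$ compose it with an isometric embedding of Hilbert space into $L^p$.
\end{proof}

The proof also covers Kalton's graph on the $k$-element subsets of $\{1,\dots,N\}$, for $N\geq2k^2$. Its metric is within a factor $2$ of the Alexiewicz distance with $\beta=1$ \cite[Proposition~2.5]{LPP}, which gives the upper bound. For the lower bound take $T=\lfloor N/k\rfloor-1$ in the proof of Theorem~\ref{th:distance}(a). Replace each tick by $k$ ticks and an amplitude $a$ by unit spikes on the first $a$ of them. Then append $k-dM$ fixed spikes. This is an isometry, and $\log^*T=\log^*N-O(1)$. So the distortion of the graph has order $D$ with $\tau=N$. It reaches the maximal order $k$ exactly when $\log^*N\geq\log_2k-O(1)$.

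\section{Evaluation}\label{s:eval}

Two calculations show how far standard choices are from the optimum.

\begin{example}[Time-invariant neurons]
Suppose that every realization of a causal $K$-quantizer commutes with delays. This holds, for instance, for an LIF neuron whose threshold is random but constant in time. Let $\tau\geq2$, $n:=\lfloor\tau\rfloor-1$ and $M:=4K$. The input with amplitude $M/n$ on the first $n$ ticks causes a spike there, by~\eqref{eq:fire}. Delaying it by one tick is a perturbation of norm $M/n$, and it moves the first spike. Hence $R\geq n/(2M^2)$.
\end{example}

\begin{center}
\begin{tabular}{ll}
\toprule
Class of $K$-quantizers, $K\geq6$ & Best sensitivity\\
\midrule
deterministic & $\infty$\\
causal, time-invariant for each seed & $\gtrsim_K\tau$\\
causal & $\asymp_K\ln(1+\tau)$\\
unrestricted & $\asymp_K2^{\log^*\tau}$\\
\bottomrule
\end{tabular}
\end{center}

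\begin{example}[Linear filters]
Let $T\geq k\geq2$, and let $\Phi$ be a linear map into Hilbert space, as in van Rossum's distance. For $j\leq k/2$ let $z_j$ have amplitudes $1$ and $-1$ at the ticks $2j-1$ and $2j$. Each $z_j$ has norm $1$, and every sum $\sum_j\pm z_j$ has norm at most $2$ by~\eqref{eq:abel} below. By the parallelogram law, the distortion of $\Phi$ on $\Sk$ is at least $\frac12\lfloor k/2\rfloor^{1/2}$. For bounded $\tau$, nonlinear features therefore improve the exponent from at least $\frac12$ to exactly $\frac13$.
\end{example}

\section{Outlook and Conclusion}

The two laws give a precise form to the thesis of~\cite{ML23}. As the clock is refined, $\tau$ tends to infinity. The timing sensitivity of all $K$-quantizers then diverges, and the $L^p$-distortion of $\Sk$ reaches the order of the discrete map, which records only whether two trains are equal. In this limit neither way out remains. On a finite clock both are available. Escape noise with a common seed preserves individual spikes at a logarithmic cost, and no causal quantizer improves on this order.

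These are worst-case statements, and we have made no attempt to optimize the constants. We do not know whether Theorem~\ref{th:quantizer} remains true with the exact LIF constant $K=1$. Other open questions are the optimal sensitivity for natural input distributions, and whether the features of Theorem~\ref{th:distance}(b) can be replaced by ones that are cheap enough for training.

\appendix

\section{Proof of Lemma~\ref{l:window}}\label{a:window}

Write $U=U_\eta$, with $U(0)=0$. Since $\eta_s=U(s)-\beta U(s-1)$,
\[
\sum_{s=t_0+1}^t\eta_s=U(t)-\beta U(t_0)+(1-\beta)\sum_{s=t_0+1}^{t-1}U(s).
\]
As $(1-\beta)(w-1)\leq1$, this proves the first assertion and $\|\eta\|_W\leq3\|\eta\|_A$.

Conversely, if $f$ denotes the partial sums of a sequence $z$, summation by parts gives
\begin{equation}\label{eq:abel}
\Big|\sum_{s\leq t}\beta^{t-s}z_s\Big|
=\Big|f(t)-(1-\beta)\sum_{s<t}\beta^{t-1-s}f(s)\Big|\leq2\|f\|_\infty .
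\end{equation}
So each window contributes at most $2\|\eta\|_W$ to $U$, and its contribution decays after the window ends. If there is more than one window, then $\tau=1/(1-\beta)$ and $\beta^w\leq e^{-1}$. Hence $|U(t)|\leq2\big(1+\sum_{j\geq0}e^{-j}\big)\|\eta\|_W\leq6\|\eta\|_W$.\qed

\section{Proof of Lemma~\ref{l:selector}}\label{a:selector}

(a) Say that a selector has \emph{constant} $\Lambda$ if the exceptional probability is at most $\Lambda\varepsilon$. A selector also serves for fewer points, since a profile can be extended by ones. On $3$ points, take the first $t$ with $G(t)>\theta$, where $\theta$ is uniform on $(0,1)$. This has constant $4$.

Suppose we have constant $\Lambda$ on $n+1$ points, and let $0<\delta\leq\frac14$. We construct a selector on $2^n$ points. The mass of an interval $(a,b]$ is $G(b)-G(a)$. For $0\leq j\leq n$ let $m(j)$ be the largest mass among the $2^j$ dyadic intervals of level $j$, and put $m(n+1):=0$. Then
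\[
H(j):=\clip\frac{1-\delta-m(j)}{1-2\delta}
\]
is a profile on $n+1$ points. The point $j:=\sel H$ satisfies $m(j)<1-\delta$ and $m(j-1)>\delta$. In particular, some interval of level $\min\{j,n\}$ has mass greater than $\delta/2$.

Draw independent uniform variables $\theta\in[\delta/4,\delta/2]$ and $\theta'\in(0,\delta)$. Let $(a,b]$ be the first interval of this level with mass greater than $\theta$. Return $a+1$ if $G(a)>\theta'$, and $b$ otherwise. This point is interior. For $j=n+1$ the interval is a single point of positive mass. For $j\leq n$, the first case gives $0<G(a)<1$, and the second gives $0<G(b)<\theta'+1-\delta<1$.

Changing $G$ by at most $\varepsilon$ changes each mass by at most $2\varepsilon$, and $H$ by at most $2\varepsilon/(1-2\delta)$. If $j$ is unchanged, the result can change only if $\theta$ is within $2\varepsilon$ of the mass of an interval of the chosen level, or $\theta'$ is within $\varepsilon$ of $G(a)$. For $\varepsilon\leq\delta/16$ only masses of at least $\delta/8$ matter, and there are at most $8/\delta$ of them. These two events thus have total probability at most $128\varepsilon/\delta^2+2\varepsilon/\delta\leq130\varepsilon/\delta^2$. For larger $\varepsilon$ this bound exceeds $1$. The new selector therefore has constant
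\[
\frac{2\Lambda}{1-2\delta}+\frac{130}{\delta^2}.
\]
Start from $n_0=3$, put $n_i:=2^{n_{i-1}-1}$, and use $\delta=1/(4i^2)$ in step $i$. By induction, $n_i\geq\tow(i)+2$, and the constant on $n_i$ points is at most
\[
2^i\prod_{j\geq1}\Big(1-\frac1{2j^2}\Big)^{-1}\Big(4+2080\sum_{j\geq1}j^42^{-j}\Big)\lesssim2^i .
\]

(b) Divide the points into $B=\lceil n/(\ell+1)\rceil$ blocks $(e_{j-1},e_j]$ of length at most $\ell+1$. Let $\theta_1,\dots,\theta_B\in[\frac12,1]$ be independent, with distribution function $h(v)=((B+1)^{2v-1}-1)/B$ on this interval. Let $J$ be the first $j$ with $G(e_j)\geq\theta_j$. Then $G(e_J)\geq\frac12$ and $G(e_{J-1})<1$.

On block $J$, apply an independent selector from (a) to the profile that is $0$ at $e_{J-1}$ and $\min\{1,2G\}$ on the block. The result is interior for $G$. Whether it equals $t$ is known at the end of the block containing $t$, so the look-ahead is $\ell$.

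Let $\|G-G'\|_\infty\leq\varepsilon$, and put $h_j:=\max\{h(G(e_j)),h(G'(e_j))\}$. Since $h'=2\ln(B+1)(h+1/B)$ on $(\frac12,1)$,
\[
\Prob(J\neq J')\leq2\varepsilon\ln(B+1)\sum_{j=1}^B\Prob(J,J'\geq j)\Big(h_j+\frac1B\Big)
\leq4\varepsilon\ln(B+1).
\]
Here we used $\Prob(J,J'\geq j)\,h_j=\Prob(\min\{J,J'\}=j)$. If $J=J'$, the two profiles on the block differ by at most $2\varepsilon$, and (a) finishes the proof.\qed

\section{Proof of Lemma~\ref{l:causal}}\label{a:causal}

Identify the points with the binary words of length $n$ in lexicographic order. For $t<Y$ let $N_Y(t)$ be the number of zeros in the longest common prefix of $t$ and $Y$. This is nondecreasing in $t$. For $e\in\{0,1\}$ let $\lfloor i\rfloor_e$ be the largest integer not exceeding $i$ that has parity $e$. With $c:=\lfloor n/4\rfloor$, define two profiles by
\[
G_Y^e(t):=\clip\big(\lfloor N_Y(t)\rfloor_e/c\big)\ \text{ for }t<Y,
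\qquad G_Y^e(t):=1\ \text{ for }t\geq Y .
\]
Their distance is at most $1/c$. Fix the seed, let $Y$ be uniformly distributed, and put $t_e:=\sel G_Y^e$. We claim that
\begin{equation}\label{eq:parity}
\Prob\big(t_e<Y\text{ and }N_Y(t_e)\not\equiv e\ (\mathrm{mod}\ 2)\big)\leq\tfrac13 .
\end{equation}

Let $E(t,i)$ be the event that $Y>t$ and $N_Y(t)=i$. It says that $Y$ first differs from $t$ at the $(i+1)$th zero of $t$. Thus $\Prob(E(t,i))\leq\frac12\Prob(E(t,i-1))$ for $i\geq1$. On $E(t,i)$ we have $N_Y(s)=\min\{N_t(s),i\}$ for all $s<t$. So the values of $G_Y^e$ up to $t$ depend only on $t$ and $\lfloor i\rfloor_e$.

Suppose that $i\not\equiv e$ and that $t_e=t$ for some $Y$ in $E(t,i)$. Then $i\geq1$, because $G_Y^e(t)>0$. Since $\lfloor i\rfloor_e=\lfloor i-1\rfloor_e$, causality forces $t_e=t$ on all of $E(t,i-1)$. Now sum over all such $t$ and $i$. The event in~\eqref{eq:parity} is at most half as likely as the disjoint event that $t_e<Y$ and $N_Y(t_e)\equiv e$. This proves~\eqref{eq:parity}.

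If $t_0=t_1<Y$, then the event in~\eqref{eq:parity} occurs for one of the two values of $e$. If $t_0\geq Y$, then $Y$ is the zero word or $G_Y^0(Y-1)<1$. In the latter case at most $c$ zeros precede the last one of $Y$. By the law of large numbers, $\Prob(t_0\geq Y)\leq\frac16$ for all large $n$, uniformly in the selector. Hence $\Prob(t_0\neq t_1)\geq\frac16$ for every seed. Averaging over the seed, we find a word $Y$ whose two profiles receive different points with probability at least $\frac16$.\qed

\section{Proof of Lemma~\ref{l:collapse}}\label{a:collapse}

We use two known inequalities. Let $X$ be an $L^q$ space, $2\leq q<\infty$. First, for $z\in L^q(\Omega;X)$ and a filtration $(\mathcal F_i)$ on a probability space $\Omega$,
\begin{equation}\label{eq:martingale}
\Big(\sum_i\big\|\E[z|\mathcal F_i]-\E[z|\mathcal F_{i-1}]\big\|^q\Big)^{1/q}\leq2\|z\| .
\end{equation}
For scalar $z$ this follows by interpolation between $q=2$ and $q=\infty$, and the general case follows by Fubini's theorem. Second, the sharp metric cotype inequality \cite[Corollary~7]{EMN} states that every $F:\mathbb{Z}_{4m}^d\to X$ satisfies
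\begin{equation}\label{eq:cotype}
\Big(\sum_{j=1}^d\E\|F(u+2me_j)-F(u)\|^q\Big)^{1/q}
\lesssim(d^{1/q}+m)\big(\E\|F(u+\xi)-F(u)\|^q\big)^{1/q}.
\end{equation}
Here $u\in\mathbb{Z}_{4m}^d$ and $\xi\in\{-1,1\}^d$ are uniform and independent, and $e_j$ is the $j$th unit vector.

\paragraph{Step 1: Folding.}
In Steps 1 and 2, the integers $n,M\geq1$ and $b\geq2$ are arbitrary. Traverse the complete $b$-ary tree of depth $n$ in depth-first order. Spend one tick on entering, and one tick on leaving, each node other than the root. This takes $n'=2(b+\dots+b^n)$ ticks.

For a path $y\in\{1,\dots,b\}^n$ define $E_y:P(n,M)\to P(n',2M)$ as follows. Each spike at $t$ is replaced by two spikes, one on entering and one on leaving the node $y_1\dots y_t$. Thus $E_yx$ is a stretched copy of $x$, followed by a stretched copy of its mirror image. This map has three properties.
\begin{itemize}
\item[(F1)] It preserves neighbors. Indeed, each partial sum of $E_yx-E_yx'$ is, up to sign, a partial sum of $x-x'$.
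\item[(F2)] $E_yx$ depends only on the digits $y_t$ up to the last spike time of $x$.
\item[(F3)] Let $t$ be the first spike time of $x$. If $y_t$ runs through $1,\dots,b$ and the other digits are fixed, then $E_yx$ runs through a chain.
\end{itemize}

\paragraph{Step 2: Descent.}
Suppose that $\Phi:P(n',2M)^d\to X$ maps neighbors to points at distance at most $1$, and that all chains of length $b$ have images with spread at least $v$. Let $y^1,\dots,y^d$ be independent uniform paths on a finite probability space $\Omega$. Define
\[
\Psi:P(n,M)^d\to L^q(\Omega;X),\qquad
\Psi(x^1,\dots,x^d):=\Phi(E_{y^1}x^1,\dots,E_{y^d}x^d).
\]
The target is again an $L^q$ space. By (F1), $\Psi$ maps neighbors to points at distance at most $1$.

Take a chain $x_1\prec\dots\prec x_a$ in component $j$, with images $z_1,\dots,z_a$ under $\Psi$. Let $\mathcal F_i$ be generated by all paths other than $y^j$ and by the digits of $y^j$ up to the last spike time of $x_i$. By (F2), $z_i$ is $\mathcal F_i$-measurable. Moreover,
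\begin{equation}\label{eq:innovation}
\|z_i-g\|\geq v\quad\text{for $i\geq2$ and every $\mathcal F_{i-1}$-measurable $g$.}
\end{equation}
To see this, fix all digits except $y^j_t$, where $t$ is the first spike time of $x_i$. Then $g$ is constant, while by (F3) $z_i$ runs through the $\Phi$-image of a chain of length $b$. In particular, $\|z_2-z_1\|\geq v$.

Now let $a=s^2$ with an integer $s\geq2$. Take any $z\in L^q(\Omega;X)$, and put $\varrho^q:=\frac1a\sum_i\|z_i-z\|^q$ and $g_i:=\E[z|\mathcal F_i]$. Conditional expectation is a contraction, so~\eqref{eq:innovation} gives
\[
v\leq\|z_i-g_{i-1}\|\leq\|z_i-z\|+\|g_i-g_{i-1}\| .
\]
Choose $i_0\leq s$ with $\|z-z_{i_0}\|^q\leq s\varrho^q$. For $i>s$, the $g_i-g_{i-1}$ are also martingale differences of $z-z_{i_0}$. Taking the $\ell^q$-norm over $i>s$ and using~\eqref{eq:martingale}, we get
\[
(a-s)^{1/q}v\leq a^{1/q}\varrho+2s^{1/q}\varrho .
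\]
So the image of the chain has spread at least $\gamma(s)v$, where
\[
\gamma(s):=\frac{(1-1/s)^{1/q}}{1+2s^{-1/q}} .
\]

\paragraph{Step 3: Iteration.}
Put $n_0:=2$ and
\[
n_j:=2\sum_{i=1}^{n_{j-1}}4^{ji}\leq2^{2jn_{j-1}+2}.
\]
We have $(2j+3)n_j\leq\tow(j+3)$ for $j\geq1$. This holds for $n_1=40$. For $j\geq2$ we have $n_{j-1}\geq20j$, hence $4(2j+3)\leq2^{n_{j-1}}$. Therefore $(2j+3)n_j\leq2^{(2j+1)n_{j-1}}$, which is the induction step.

Let $\Phi$ be as in the lemma, and let $v$ be the least spread of the image of a chain of the stated length. Restrict $\Phi$ to $P(n_L,2^Lm)^d$. For $j=L,\dots,1$ apply Step~2 with $b=4^j$, and with $s=2^{j-1}$ as long as $j\geq2$. The losses are bounded independently of $L$, because $\prod_{j\geq1}\gamma(2^j)>0$. In the last step use $\|z_2-z_1\|\geq v$ from Step~2.

We arrive at a map $\Phi_0$ from $P(2,m)^d$ to an $L^q$ space. It maps neighbors to points at distance at most $1$, and every chain of length $2$ to points at distance $\gtrsim_qv$. For $L=0$ the same holds with $\Phi_0=\Phi$.

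\paragraph{Step 4: The grid.}
Let $\psi:\mathbb{Z}_{4m}\to\{0,\dots,m\}$ be $0$ on $[0,m]$, $m$ on $[2m,3m]$, and linear in between. Put
\[
F(u):=\Phi_0\big((m-\psi(u_j),\,\psi(u_j))_{j=1}^d\big).
\]
Then $\|F(u+\xi)-F(u)\|\leq1$. For each $j$ and at least half of all $u$, the arguments of $\Phi_0$ at $u$ and $u+2me_j$ form a chain. Inequality~\eqref{eq:cotype} gives $d^{1/q}v\lesssim_qd^{1/q}+m$, which is the assertion.\qed

\begin{thebibliography}{99}

\bibitem{MS95} Z.~F. Mainen and T.~J. Sejnowski. Reliability of spike timing in neocortical neurons. \emph{Science} 268, 1995.

\bibitem{ML23} B.~A. Moser and M. Lunglmayr. Spiking neural networks in the Alexiewicz topology: A new perspective on analysis and error bounds. arXiv:2305.05772, 2023.

\bibitem{ML23q} B.~A. Moser and M. Lunglmayr. Quantization in spiking neural networks. arXiv:2305.08012, 2023.

\bibitem{vR01} M.~C.~W. van Rossum. A novel spike distance. \emph{Neural Computation} 13, 2001.

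\bibitem{VP96} J.~D. Victor and K.~P. Purpura. Nature and precision of temporal coding in visual cortex: a metric-space analysis. \emph{Journal of Neurophysiology} 76, 1996.

\bibitem{MN14} B.~A. Moser and T. Natschl\"ager. On stability of distance measures for event sequences induced by level-crossing sampling. \emph{IEEE Transactions on Signal Processing} 62, 2014.

\bibitem{Mo17} B.~A. Moser. Similarity recovery from threshold-based sampling under general conditions. \emph{IEEE Transactions on Signal Processing} 65, 2017.

\bibitem{Ka07} N.~J. Kalton. Coarse and uniform embeddings into reflexive spaces. \emph{Quarterly Journal of Mathematics} 58, 2007.

\bibitem{LPP} G. Lancien, C. Petitjean and A. Proch\'azka. On the coarse geometry of James spaces. arXiv:1805.05171, 2018.

\bibitem{BNSV} M. Bun, K. Nissim, U. Stemmer and S. Vadhan. Differentially private release and learning of threshold functions. \emph{FOCS}, 2015.

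\bibitem{KLMNS} H. Kaplan, K. Ligett, Y. Mansour, M. Naor and U. Stemmer. Privately learning thresholds: Closing the exponential gap. \emph{COLT}, 2020.

\bibitem{ILPS} R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. \emph{STOC}, 2022.

\bibitem{DR14} C. Dwork and A. Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science} 9, 2014.

\bibitem{CLNSS} E. Cohen, X. Lyu, J. Nelson, T. Sarl\'os and U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. \emph{COLT}, 2024.

\bibitem{PG00} H.~E. Plesser and W. Gerstner. Noise in integrate-and-fire neurons: from stochastic input to escape rates. \emph{Neural Computation} 12, 2000.

\bibitem{Rao} S. Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. \emph{Symposium on Computational Geometry}, 1999.

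\bibitem{Sch38} I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Transactions of the American Mathematical Society} 44, 1938.

\bibitem{EMN} A. Eskenazis, M. Mendel and A. Naor. Nonpositive curvature is not coarsely universal. \emph{Inventiones Mathematicae} 217, 2019. arXiv:1808.02179.

\end{thebibliography}
\end{document}
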